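\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf Half-Turn Crossings in the Generalized $SO(3)$-MEKF: False Lock, and Almost Global Convergence of a Lifted Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized $SO(3)$-MEKF of Aslam, Haydar and Akhtar estimates attitude and gyro bias. Its Lyapunov function decreases as long as the attitude error is not a half-turn. This paper asks what happens when the error reaches one. We assume noise-free measurements, a constant bias, and a bounded continuous angular velocity. For every positive definite tuning, we construct a smooth periodic motion along which an open set of initial states, with large bias error, locks onto a false bias while the Riccati matrix stays bounded above and below. This contradicts the stability theorem stated for the filter. We then propagate the Riccati matrix along a continuous quaternion lift of the error, and make the measurement weight isotropic at half-turns. For every positive definite tuning, the resulting filter converges exponentially from almost every triple of initial attitude error, bias error and Riccati matrix. No bound on the bias or on the Riccati solution is assumed. Within any compact set of initial states, the volume of those that have not yet settled decays exponentially.
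\end{abstract}

\section{Introduction}

The multiplicative extended Kalman filter (MEKF) \cite{lefferts} is the usual way to combine attitude measurements with a biased gyro. Its gains solve a Riccati equation that depends on the current bias estimate. This feedback between the gains and the errors makes its behavior far from the true state hard to analyze.

Most global guarantees avoid the feedback. The complementary filter \cite{mahony} has fixed gains. Jensen \cite{jensen} treats the MEKF without bias and the MEKF with constant gains, and notes that the argument does not cover the full filter. Other designs estimate in an ambient linear space \cite{batista,chang}, switch between potentials \cite{berkane}, or use a cascade of two estimators \cite{stovner,tchonkeu}. For single-stage Riccati observers on the group, the general results \cite{barrau,hamel} are local, as is the recent treatment of gyro bias in \cite{melis}.

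Aslam, Haydar and Akhtar \cite{aslam} keep the feedback. Their Generalized $SO(3)$-MEKF has curvature corrections that make the Lyapunov identity of the linear Kalman filter exact whenever the error angle differs from $\pi$. Assuming uniform upper and lower bounds on the Riccati matrix, they conclude that the error converges unless its initial angle is $\pi$. However, a bias error can drive the angle to $\pi$ later. The question studied here is what the filter does then, and what it should do.

The answer has two parts, both for noise-free measurements, a constant bias and bounded angular velocity. First, the filter can fail on open sets of initial states. For every tuning, there is a fast periodic motion along which a large bias error persists and the attitude error crosses a half-turn once per period, although the assumed Riccati bounds hold (Theorem~\ref{th:lock}). If the measurement weight is anisotropic, then under any nonzero constant spin the error can instead converge to a half-turn, and the Riccati bounds fail (Theorem~\ref{th:stick}).

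Second, both failures can be removed without changing the filter until the error comes near a half-turn. One change is a sign. The other, needed only for anisotropic weights, rounds the measurement weight. The new filter converges exponentially from almost every initial state, where the state includes the Riccati matrix (Theorem~\ref{th:main}). The Riccati bounds are now a conclusion. To our knowledge, this is the first such result for a single-stage attitude and bias filter that reduces to the MEKF at zero error.

Sections~\ref{sec:pre} and \ref{sec:prob} fix the notation and locate the difficulty. Section~\ref{sec:main} defines the lifted filter and proves its convergence. Section~\ref{sec:ce} gives the counterexamples.

\section{Preliminaries}\label{sec:pre}

We write $x^\times y=x\times y$, and use $\vee$ for the inverse of $x\mapsto x^\times$. The norms $|\cdot|$ and $\|\cdot\|$ are the Euclidean and operator norms. A rotation $\tilde R$ corresponds to two unit quaternions $\pm q$, where $q=(\eta,\varepsilon)\in S^3$. It is a \emph{half-turn} when $\eta=0$. Put $\mathbf 1=(1,0)$ and
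\[
e=2\varepsilon,\qquad E=\eta I+\varepsilon^\times,\qquad
\psi=\tfrac12(\tilde R-\tilde R^\top)^\vee=\eta e .
\]
Then $\|E\|=1$, and direct multiplication gives
\begin{equation}\label{eq:E}
\begin{gathered}
EE^\top=I-\varepsilon\varepsilon^\top\ge\eta^2I,\qquad y^\top Ey=\eta|y|^2,\\
E^\top(\eta^2I+\eta\varepsilon^\times+\varepsilon\varepsilon^\top)=\eta I .
\end{gathered}
\end{equation}
The $3\times3$ blocks of a $6\times6$ matrix $P$ are denoted by $P_{ij}$. Our state space is
\[
\mathcal X=S^3\times\mathbb R^3\times\{P\in\mathbb R^{6\times6}:P=P^\top>0\}.
\]
It carries the product $\mu$ of surface measure on $S^3$ and Lebesgue measure on the other two factors.

\section{Problem Formulation}\label{sec:prob}

Let $\dot R=R\omega^\times$, with $\omega$ continuous and bounded. We measure $R$ and $\omega_m=\omega+\beta$, where $\beta$ is constant. The estimator is
\begin{equation}\label{eq:est}
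\dot{\hat R}=\hat R(\omega_m-\hat\beta+G_q\psi)^\times,\qquad
\dot{\hat\beta}=G_b\psi .
\end{equation}
Its errors are $\tilde R=\hat R^\top R$ and $b=\beta-\hat\beta$, so that $\omega_m-\hat\beta=\omega+b$. Let $q(t)$ be a continuous quaternion lift of $\tilde R(t)$.

A \emph{tuning} is a triple $Q_1,Q_2,Q_3$ of symmetric positive definite $3\times3$ matrices. For a sign $\sigma$ and a weight $W>0$, consider
\begin{equation}\label{eq:gain}
\begin{aligned}
G_q&=(\eta^2I+\eta\varepsilon^\times+\varepsilon\varepsilon^\top)P_{11}W,\\
G_b&=\sigma\eta P_{21}W,\\
\dot P&=FP+PF^\top+N-PMP,
\end{aligned}
\end{equation}
where
\begin{gather*}
F=\begin{bmatrix}-(\omega_m-\hat\beta)^\times&-\sigma E\\0&0\end{bmatrix},\\
N=\diag(EQ_1E^\top,Q_2),\qquad M=\diag(\eta^2W,0).
\end{gather*}
The Generalized $SO(3)$-MEKF is the case\footnote{The gain is the one defined by the gain condition in \cite{aslam}, used in its proof, and given in its quaternion formula. The printed rotation matrix formula lacks a transpose. The Riccati equation is the rotation matrix version in \cite{aslam}. The printed quaternion version has an extra term $\gamma^{-2}P^2$ that does not occur in the analysis there.}
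\begin{equation}\label{eq:orig}
\sigma=\sgn\eta,\qquad W=Q_3^{-1}.
\end{equation}
It is unchanged by $q\mapsto-q$. The following identities are those of \cite{aslam}, written for a continuous lift.

\begin{proposition}\label{pr:id}
Let $\sigma=1$, and put $z=(e,b)$, $\lambda=P^{-1}z$ and $V=z^\top P^{-1}z$. Then $\dot z=(F-PM)z$, and
\begin{subequations}
\begin{align}
\dot e&=e\times\omega-E^\top b-\eta^2P_{11}We,\label{eq:e}\\
\dot b&=-\eta^2P_{21}We,\label{eq:b}\\
\dot\eta&=\tfrac12\varepsilon^\top b+\eta\,\varepsilon^\top P_{11}W\varepsilon,\label{eq:eta}\\
\dot V&=-\lambda^\top N\lambda-\eta^2e^\top We.\label{eq:V}
\end{align}
\end{subequations}
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:id}.
\end{proof}

For the filter \eqref{eq:orig}, the Lyapunov function of \cite{aslam} is built from $(\sigma e,b)$. By \eqref{eq:eta}, $\eta$ changes sign at a half-turn whenever $\varepsilon^\top b\ne0$. At that moment $\sigma e$ reverses while $P$ remains continuous. The Lyapunov function therefore jumps by
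\[
-4\sigma^-e^\top(P^{-1})_{12}\,b,
\]
where $\sigma^-$ is the sign before the crossing. This jump can be positive. Our problem is to decide whether half-turns can prevent convergence and, if so, to choose $\sigma$ and $W$ for which convergence can be proved without a hypothesis on $P(t)$.

\section{Proposed Filter and Stability Analysis}\label{sec:main}

\subsection{Proposed Filter}

Let $W(\cdot)$ be a smooth map from $[0,1]$ to the symmetric positive definite matrices, with
\begin{equation}\label{eq:W}
W(0)=w_0I\ \text{ for some }w_0>0,\qquad W(1)=Q_3^{-1}.
\end{equation}
The \emph{lifted filter} is \eqref{eq:est}--\eqref{eq:gain} with
\begin{equation}\label{eq:lift}
\sigma=1,\qquad W=W(\eta^2).
\end{equation}
Its error system is smooth in the state $(q,b,P)\in\mathcal X$. At $q=\mathbf 1$, equations \eqref{eq:gain} are those of the MEKF.

If $Q_3$ is a multiple of $I$, then $W$ can be constant. In general, $W$ can equal $Q_3^{-1}$ outside an arbitrarily small neighborhood of $0$. Started with $\eta>0$, the lifted filter then agrees with \eqref{eq:orig} until $\eta^2$ enters that neighborhood.

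\subsection{Filter Stability}

\begin{theorem}\label{th:main}
Fix a tuning, a weight \eqref{eq:W}, a compact set $\mathcal K\subset\mathcal X$ and $\bar\omega>0$. There are $C,c>0$ such that, for every continuous $\omega$ with $|\omega|\le\bar\omega$, the solutions of the lifted filter starting in $\mathcal K$ exist for all $t\ge0$ and have the following properties.
\begin{enumerate}
\item There is a measurable function $T_*:\mathcal K\to[0,\infty]$ with
\[
\mu\{T_*>T\}\le Ce^{-cT}\qquad(T\ge0)
\]
such that, for all $t\ge T_*$,
\[
|z(t)|\le e^{-c(t-T_*)},\qquad cI\le P(t)\le CI.
\]
\item $\int_{\mathcal K}|z(t)|^2\,d\mu\le Ce^{-ct}$ for all $t\ge0$.
\item If $|z(0)|\le c$, then $|z(t)|\le C|z(0)|e^{-ct}$ for all $t\ge0$.
\end{enumerate}
In particular, for each bounded continuous $\omega$ and $\mu$-almost every initial state in $\mathcal X$, the error $(\tilde R,b)$ tends to $(I,0)$ exponentially, and $P$ and $P^{-1}$ are bounded.
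\end{theorem}

Identity \eqref{eq:V} does not suffice for this, because $P$ can grow without bound near half-turns, where $M$ vanishes. We first show that a solution that spends nearly all its time there expands volume exponentially, although it stays in a region of polynomial volume. We then show that every other solution converges. In this subsection, $C$ and $c$ are positive constants that depend only on the data of the theorem and may change from line to line.

\begin{lemma}\label{le:apriori}
Solutions starting in $\mathcal K$ exist for all $t\ge0$, and
\[
V\le C,\quad |b|^2+\|P_{22}\|\le C(1+t),\quad \|P\|\le C(1+t)^3 .
\]
Moreover, for all $L\ge1$ and $T\ge0$,
\begin{equation}\label{eq:info}
\int_0^T\tr(MP)\,dt\le C\Big(1+\frac TL+L^3\int_0^T\eta^2dt\Big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:V}, $V\le C$. Since $\dot P_{22}\le Q_2$ and $zz^\top\le VP$, the bounds on $P_{22}$ and $b$ follow. The inequality
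\[
\tr\dot P_{11}\le2(\tr P_{11}\tr P_{22})^{1/2}+\tr Q_1
\]
gives the cubic bound. The matrix $S=P^{-1}$ satisfies
\begin{equation}\label{eq:S}
\dot S=-SF-F^\top S-SNS+M,
\end{equation}
so it is bounded on bounded intervals. Hence no solution leaves $\mathcal X$ in finite time.

Put $\Pi=\diag(L^3I,LI)$ and $\Sigma=P+\Pi$. Since $\tr F=0$,
\begin{align*}
\tfrac{d}{dt}\log\det\Sigma={}&\tr[\Sigma^{-1}(N-F\Pi-\Pi F^\top)]\\
&-\tr(MP\Sigma^{-1}P).
\end{align*}
The skew-symmetric block of $F$ cancels in $F\Pi+\Pi F^\top$, and $\|E\|=1$. Therefore $N-F\Pi-\Pi F^\top\le C\Pi/L$. As $\Pi\le\Sigma$, the first trace is at most $C/L$. For the second,
\[
P\Sigma^{-1}P=P-\Pi+\Pi\Sigma^{-1}\Pi\ge P-\Pi .
\]
Thus
\[
\tfrac{d}{dt}\log\det\Sigma\le C/L-\tr(MP)+CL^3\eta^2 .
\]
Finally, $\log\det\Sigma(T)\ge\log\det\Pi$, while $\Pi\ge I$ gives $\log\det\Sigma(0)\le\log\det\Pi+\tr P(0)$. Integration proves \eqref{eq:info}.
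\end{proof}

\begin{lemma}\label{le:volume}
There is $\delta>0$ such that the set $\mathcal B_T$ of initial states in $\mathcal K$ with $\int_0^T\eta^2dt\le\delta T$ satisfies $\mu(\mathcal B_T)\le Ce^{-cT}$.
\end{lemma}

\begin{proof}
We compute the divergence $\Delta$ of the error system with respect to $\mu$. The derivative of $\dot P$ with respect to $P$ is the map
\[
U\mapsto(F-PM)U+U(F-PM)^\top.
\]
On symmetric $6\times6$ matrices, its trace is $7\tr(F-PM)=-7\tr(MP)$. The right side of \eqref{eq:b} does not depend on $b$.

On $S^3$, the terms containing $\omega$ and $b$ generate rotations and have zero divergence. In the chart $\varepsilon$ on either open hemisphere, the measure is $d\varepsilon/|\eta|$ and the remaining field is $-\eta^2P_{11}W\varepsilon$. Its divergence is $-\eta\operatorname{div}_\varepsilon(\eta P_{11}W\varepsilon)$. Using $\nabla_\varepsilon\eta=-\varepsilon/\eta$ and adding the contributions, we obtain
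\[
\Delta=\varepsilon^\top P_{11}\big(W+2\eta^2W'(\eta^2)\big)\varepsilon-8\tr(MP).
\]
By continuity, this also holds at $\eta=0$.

Now $W=w_0I+O(\eta^2)$ and $\eta^2\|P_{11}\|\le C\tr(MP)$. Also, $zz^\top\le VP$ gives
\[
V\,\varepsilon^\top P_{11}\varepsilon\ge4|\varepsilon|^4\ge4(1-2\eta^2).
\]
Since $V\le C$, there is $c_0>0$ with
\[
\Delta\ge c_0(1-2\eta^2)-C\tr(MP).
\]
On $\mathcal B_T$, inequality \eqref{eq:info} then yields
\[
\int_0^T\Delta\,dt\ge c_0T-C(1+T/L+L^3\delta T).
\]
Choose $L$ large and then $\delta$ small, so that the right side is at least $c_0T/2-C$.

The time-$T$ solution map is injective. By Liouville's formula, it sends $\mathcal B_T$ to a set of measure at least $e^{c_0T/2-C}\mu(\mathcal B_T)$. By Lemma~\ref{le:apriori}, that set has measure at most $C(1+T)^{65}$, since $P$ has $21$ independent entries. The claim follows.
\end{proof}

The next lemma describes when a solution has been captured by the true state.

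\begin{lemma}\label{le:local}
Let $0<\ell\le1$ and $B\ge1$. There are $\underline p,\bar p,\nu>0$, depending only on $\ell,B,\bar\omega,Q_1,Q_2$ and $W(\cdot)$, with the following property. Suppose that
\begin{equation}\label{eq:good}
\eta^2\ge\tfrac12,\qquad|b|\le B
\end{equation}
on $[s-\ell,s]$, and that $V(s)\le1/(4\bar p)$. Then $P(t)\le\bar pI$ and $|z(t)|^2\le\bar pV(s)e^{-\nu(t-s)}$ for $t\ge s$. Moreover, $P(t)\ge\underline pI$ for $t\ge s+1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:local}.
\end{proof}

\begin{lemma}\label{le:capture}
There are constants $\ell,B,T_0$ such that, for every integer $T\ge T_0$, each solution starting in $\mathcal K\setminus\mathcal B_T$ satisfies the hypotheses of Lemma~\ref{le:local} at some $s\le T$.
\end{lemma}

\begin{proof}
Put $g=\tr(MP)-T\dot V$, a sum of two nonnegative terms. By \eqref{eq:info} with $L=1$, we have $\int_0^Tg\le C_1T$ for a constant $C_1$. With $\Lambda=2C_1/\delta$, it follows that
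\[
\int_0^T(\eta^2-g/\Lambda)\,dt\ge\delta T/2.
\]
Let $1/\ell$ be a positive integer, and cut $[0,T]$ into intervals of length $\ell$. On one of them, $\mathcal I=[s-\ell,s]$, the integral of $\eta^2-g/\Lambda$ is at least $\delta\ell/2$. Hence $\int_{\mathcal I}\eta^2\ge\delta\ell/2$ and $\int_{\mathcal I}g\le\Lambda\ell$. By \eqref{eq:V},
\begin{equation}\label{eq:cell}
\int_{\mathcal I}\tr(MP)\le C\ell,\quad
\int_{\mathcal I}(\lambda^\top N\lambda+\eta^2|e|^2)\le\frac{C\ell}{T}.
\end{equation}
Throughout this proof, $C$ is independent of $\ell$ and $T$.

We first bound the attitude error. These estimates give $\min_{\mathcal I}|e|^2\le C/T$. Since $|b|\le C\sqrt T$, equation \eqref{eq:eta} and the Cauchy--Schwarz inequality give
\[
\int_{\mathcal I}\Big|\frac{d\eta^2}{dt}\Big|
\le C\sqrt T\int_{\mathcal I}|\eta||e|+C\int_{\mathcal I}\tr(MP)\le C\ell .
\]
Fix $\ell$ so that the last quantity is at most $1/4$. As $\eta^2=1-|e|^2/4$, we obtain $\eta^2\ge1/2$ on $\mathcal I$ for all large $T$.

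We next bound the bias error. From $\|P_{21}\|^2\le\|P_{11}\|\|P_{22}\|$ and \eqref{eq:b},
\[
|\dot b|\le C\sqrt T\,(\tr MP)^{1/2}|\eta||e|.
\]
So $\int_{\mathcal I}|\dot b|\le C$ by \eqref{eq:cell}. Integrating \eqref{eq:e} now gives $|\int_{\mathcal I}E^\top b(s)\,dt|\le C$. Take the inner product with $b(s)$ and use \eqref{eq:E}. Since $\eta$ has one sign on $\mathcal I$, we get $\ell|b(s)|\le C$. Thus \eqref{eq:good} holds on $\mathcal I$, with $B$ independent of $T$.

Finally, $N\ge cI$ on $\mathcal I$, so there
\[
V^2\le|z|^2|\lambda|^2\le C(4+B^2)\lambda^\top N\lambda .
\]
As $V$ is nonincreasing, \eqref{eq:cell} gives $V(s)^2\le C(4+B^2)/T$. This is below the threshold of Lemma~\ref{le:local} for large $T$.
\end{proof}

\emph{Proof of Theorem~\ref{th:main}:}
Let $T_*-1$ be the least integer $T\ge T_0$ for which the initial state is outside $\mathcal B_T$, and put $T_*=\infty$ if there is none. Lemmas~\ref{le:volume}--\ref{le:capture} give 1).

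For 2), split $\mathcal K$ according to whether $T_*\le t/2$. Use 1) on the first part. On the second, use $|z|^2\le C(1+t)$ and the bound on $\mu\{T_*>t/2\}$.

For 3), Lemma~\ref{le:apriori} gives $|z|^2\le CV(0)\le C|z(0)|^2$ on $[0,1]$. If $|z(0)|$ is small, Lemma~\ref{le:local} applies with $s=\ell=B=1$.

The last assertion follows by covering $\mathcal X$ with countably many compact sets. \hfill$\blacksquare$

\begin{remark}
The exceptional set is not empty, because $\{\eta=0,\,b=0\}$ is invariant. By Fubini's theorem, for each motion and almost every $P(0)$, almost every initial error converges. We do not prove this for every prescribed $P(0)$. It holds with probability one after an arbitrarily small random perturbation of $P(0)$ that has a density.
\end{remark}

\begin{remark}
Volume arguments for almost global stability go back to Rantzer \cite{rantzer}, and were combined with Lyapunov functions for attitude observers in \cite{vasconcelos}. Here the state includes a Riccati matrix whose dynamics contract volume. Estimate \eqref{eq:info} shows that this contraction is too weak to offset the expansion at half-turns. As noted in \cite{aslam}, Riccati-weighted storage functions in the quaternion error appear in \cite{markley}.
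\end{remark}

\subsection{Implementation}

The lift $q(t)$ is determined by the measured path $\hat R^\top R$ and one initial sign. Mechanisms for computing such lifts are given in \cite{mayhew}. The lifted filter is invariant under
\[
(q,P)\mapsto(-q,JPJ),\qquad J=\diag(-I,I).
\]
One may therefore keep the convention $\eta\ge0$ of \cite{aslam}, provided that \emph{$P_{12}$ and $P_{21}$ are negated whenever $q$ is}. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Does the error converge from almost every initial state, for every bounded continuous $\omega$?}\label{tab}
\begin{tabular}{lcc}
\hline
Filter & Scalar $Q_3$ & Other $Q_3$\\\hline
Original \eqref{eq:orig} & No (Thm.~\ref{th:lock}) & No (Thms.~\ref{th:lock}, \ref{th:stick})\\
$\sigma=1$, $W\equiv Q_3^{-1}$ & Yes (Thm.~\ref{th:main}) & No (Thm.~\ref{th:stick})\\
Lifted \eqref{eq:lift} & Yes (Thm.~\ref{th:main}) & Yes (Thm.~\ref{th:main})\\\hline
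\end{tabular}
\end{table}

\section{Counterexamples}\label{sec:ce}

Throughout this section, $W=Q_3^{-1}$ is constant.

\subsection{Problem Setup and Choice of Motion}

In the first example the body alternates between fast tumbling and a short rest. Tumbling averages out the effect of the bias error. During the rest, that error turns the estimate through about one full revolution.

We need a smooth $1$-periodic curve $\Gamma$ in $SO(3)$, equal to $I$ near the integers, such that
\begin{equation}\label{eq:Gamma}
\int_0^1\Gamma\,ds=0,\qquad\int_0^1\Gamma A\Gamma^\top ds=\tfrac13(\tr A)I
\end{equation}
for every symmetric $A$. We use the Euler circuit construction from dynamical decoupling \cite{viola}. Let $\mathcal G$ be the rotation group of a regular tetrahedron. For each $g\in\mathcal G$, choose a smooth path $\gamma_g$ from $I$ to $g$ that is constant near its ends. The paths $h\gamma_g$, for $h,g\in\mathcal G$, form a connected directed graph with equal in- and out-degrees. Let $\Gamma$ follow an Euler circuit from $I$, spending equal time on each path. Its time distribution is invariant under left multiplication by $\mathcal G$. Since $\mathcal G$ acts irreducibly on $\mathbb R^3$, \eqref{eq:Gamma} follows.

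For $\tau>0$ and a positive integer $k$, extend the following motion periodically:
\begin{equation}\label{eq:motion}
R(t)=\begin{cases}\Gamma(k\tau^2t),&0\le t\le\tau^{-2},\\ I,&\tau^{-2}\le t\le\tau^{-2}+\tau.\end{cases}
\end{equation}

We use the periodic averaging theorem \cite[Ch.~2]{sanders} in this form. Let $f(\xi,s)$ be smooth and periodic in $s$. Suppose that the solutions of the averaged equation starting in a compact set exist on $[0,T]$. Then the corresponding solutions of $\dot\xi=f(\xi,kt)$ converge to them as $k\to\infty$, uniformly in $t\in[0,T]$ and in the initial state.

\subsection{Results}

\begin{theorem}\label{th:lock}
For every tuning there is $r>0$ with the following property. Let $\mathcal C$ be a compact set of pairs $(\tilde R,P)$, with $\tilde R$ not a half-turn and $P>0$. For all sufficiently small $\tau$, and then all sufficiently large $k$, every solution of the filter \eqref{eq:orig} along the motion \eqref{eq:motion} with
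\[
(\tilde R(0),P(0))\in\mathcal C,\qquad\big|\tau|b(0)|-2\pi\big|\le r/2
\]
exists for all $t\ge0$ and satisfies:
\begin{enumerate}
\item $P(t)$ and $P(t)^{-1}$ are bounded;
\item $|b(t)|\ge\pi/\tau$ for all $t\ge0$;
\item $\tilde R$ meets the half-turns exactly once per period, and crosses them transversally.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D=\diag(R,\tau I)$ and $x=\tau b$, and write
\[
\bar P=DPD^\top=\begin{bmatrix}X&Y^\top\\Y&Z\end{bmatrix}.
\]
In this proof, $\varepsilon$ stands for $R\varepsilon$, and $q,e,E$ are formed from it. This makes no difference at the ends of the phases, where $R=I$.

\emph{Step 1: Tumbling.}
While $\eta>0$, the pair $(e,x)$ and the matrix $\bar P$ obey the equations for $z$ and $P$ with coefficients
\begin{gather*}
\bar F=\frac1\tau\begin{bmatrix}-(Rx)^\times&-ER\\0&0\end{bmatrix},\quad
\bar M=\diag(\eta^2RWR^\top,0),\\
\bar N=\diag(ERQ_1R^\top E^\top,\tau^2Q_2).
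\end{gather*}
Put $a=\frac13\tr Q_1$, $w=\frac13\tr W$ and $\kappa=\sqrt{a/w}$. By \eqref{eq:Gamma}, the averaged system is
\begin{align*}
\dot\eta&=w\eta\,\varepsilon^\top X\varepsilon,&\dot X&=a(I-\varepsilon\varepsilon^\top)-w\eta^2X^2,\\
\dot e&=-w\eta^2Xe,&\dot Y&=-w\eta^2YX,\\
\dot x&=-w\eta^2Ye,&\dot Z&=\tau^2Q_2-w\eta^2YY^\top .
\end{align*}
Denote initial values by a subscript $0$. Let $\dot\Psi=-w\eta^2X\Psi$ with $\Psi(0)=I$, and let $H_t=\int_0^tw\eta^2\Psi^\top\Psi$. Both depend only on $t$ and $(q_0,X_0)$. Then $e=\Psi e_0$, $Y=Y_0\Psi^\top$, and
\begin{equation}\label{eq:avg}
x=x_0-Y_0H_te_0,\quad Z=Z_0+\tau^2tQ_2-Y_0H_tY_0^\top .
\end{equation}

Since $\eta\ge\eta_0>0$, we have
\[
a\eta_0^2I-wX^2\le\dot X\le aI-w\eta_0^2X^2.
\]
So the eigenvalues of $X$ stay between positive constants, and $\Psi$ decays exponentially. Also, $\dot X=-w(X+\kappa I)(X-\kappa I)+O(|e|^2)$, so $X\to\kappa I$. These limits are uniform on compact sets of initial states. In particular, $H=\lim_{t\to\infty}H_t$ is a continuous function of $(q_0,X_0)$.

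If $q_0=\mathbf 1$, the derivative of $\Psi^\top(X+\kappa I)^{-1}\Psi$ is $-w\Psi^\top\Psi$. Hence
\begin{equation}\label{eq:H}
H(\mathbf 1,X_0)=(X_0+\kappa I)^{-1}.
\end{equation}
By taking $\tau$ small and then $k$ large, the tumbling phase can therefore be made arbitrarily close, uniformly on compact subsets of $\{\eta>0\}$, to the continuous map
\begin{multline*}
\mathcal T(q,x,X,Y,Z)\\=(\mathbf 1,\ x-YHe,\ \kappa I,\ 0,\ Z+Q_2-YHY^\top).
\end{multline*}

\emph{Step 2: Rest.}
Rescale the rest phase to $s\in[0,1]$. Up to terms that are $O(\tau)$ on compact sets, the equations are
\begin{gather*}
\frac{dq}{ds}=-\tfrac12x\circ q,\quad\frac{dx}{ds}=0,\quad
\frac{d\bar P}{ds}=\hat F\bar P+\bar P\hat F^\top,\\
\hat F=\begin{bmatrix}-x^\times&-(\sgn\eta)E\\0&0\end{bmatrix},
\end{gather*}
where $\circ$ is the quaternion product. Write $x=(2\pi+\rho)n$, with $|n|=1$ and $|\rho|\le1$. The solution from $q=\mathbf 1$ is
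\[
q(s)=\big(\cos(|x|s/2),\,-n\sin(|x|s/2)\big).
\]
It crosses $\eta=0$ once, transversally. This remains true for initial $q$ near $\mathbf 1$ and small $\tau$. Indeed, the exact equations are smooth up to $\eta=0$ from either side, and both sides give $d\eta/ds=\frac12\varepsilon^\top x$ there.

At $s=1$ we replace $q$ by $-q$, which does not affect the filter. As $\tau\to0$, the rest phase converges uniformly on compact sets of these initial states to a continuous map $\mathcal R$. From $q=\mathbf 1$, its final attitude error is
\begin{equation}\label{eq:eafter}
e=-2\sin(\rho/2)\,n .
\end{equation}

For $\rho=0$, the transition matrix of $\hat F$ along this solution has identity diagonal blocks. Its upper right block is the negative of
\[
\int_0^1\sgn(\cos\pi s)\,\exp(2\pi sn^\times)\,(I\cos\pi s-n^\times\sin\pi s)\,ds .
\]
On the line through $n$, this integral is $\int_0^1|\cos\pi s|\,ds=2/\pi$. On $n^\perp$, identify $n^\times$ with $i$. The integral is then $\int_0^1\sgn(\cos\pi s)\exp(i\pi s)\,ds=2/\pi$. With $j=2/\pi$, the transition matrix is therefore
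\begin{equation}\label{eq:Phi}
\begin{bmatrix}I&-jI\\0&I\end{bmatrix}.
\end{equation}

\emph{Step 3: A trapping region.}
For small $r>0$ and $d\ge0$, let $\mathcal D_d$ be the compact set defined by
\begin{gather*}
|q-\mathbf 1|\le d,\quad\|X-\kappa I\|\le d,\quad\|Y\|\le d,\\
|\rho|\le r,\qquad\tfrac12Q_2\le Z\le2Q_2+2\kappa j^{-2}I .
\end{gather*}
Start in $\mathcal D_0$. Below, $o(1)$ refers to $r\to0$ and is uniform on $\mathcal D_0$. By \eqref{eq:Phi}, the blocks of $\bar P$ after $\mathcal R$ are
\[
\kappa I+j^2Z+o(1),\qquad-jZ+o(1),\qquad Z .
\]
Put $A=jZ(2\kappa I+j^2Z)^{-1}$. By \eqref{eq:H} and \eqref{eq:eafter}, the map $\mathcal T\circ\mathcal R$ gives
\begin{align*}
x^+&=x-\rho\,(A+o(1))n,\\
Z^+&=Q_2+2\kappa Z(2\kappa I+j^2Z)^{-1}+o(1).
\end{align*}
For small $r$, the matrix $Z^+$ satisfies its two constraints strictly. Also,
\[
|x^+|-2\pi=\rho\,\big(1-n^\top An+o(1)\big).
\]
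The eigenvalues of $A$ lie between a positive constant and $1/j=\pi/2$. Since $\pi/2<2$, we get $\big||x^+|-2\pi\big|<r$ for small $r$.

Fix such an $r$. The other components of $\mathcal T\circ\mathcal R$ are exactly $\mathbf 1$, $\kappa I$ and $0$. By continuity, for small $d>0$ this map sends $\mathcal D_d$ into the interior of $\mathcal D_d$. By Steps 1 and 2, so does a true rest phase followed by a true tumbling phase, once $\tau$ is small and $k$ is large.

\emph{Step 4: Conclusion.}
For the initial states in the theorem, take $\eta(0)>0$. The pair $(q_0,X_0)$ lies in a fixed compact set, while $Y_0=O(\tau)$ and $Z_0=O(\tau^2)$. By \eqref{eq:avg}, the first tumbling phase ends arbitrarily close to $(\mathbf 1,x_0,\kappa I,0,Q_2)$, and hence in $\mathcal D_d$. Every rest phase therefore begins in $\mathcal D_d$.

Steps 1 and 2 give 3). Over one period from $\mathcal D_d$, the quantities $x$ and $P$ are uniformly bounded, and then so is $P^{-1}$ by \eqref{eq:S}. This gives 1). By \eqref{eq:avg} and \eqref{eq:eafter}, $x$ moves by $O(r+d+\tau)$ within a period, apart from an arbitrarily small averaging error. With these parameters chosen small, $|x|\ge\pi$ throughout, which is 2).
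\end{proof}

\begin{remark}
These solutions satisfy all hypotheses of \cite[Theorem~1]{aslam}, including its Assumption~1 on $P(t)$. For every $P(0)$ they fill an open set of initial errors, which includes states with $\tilde R(0)=I$. So that theorem cannot be restored by discarding a null set. The mechanism is visible in \eqref{eq:Phi}. The sign function turns $\int_0^1\cos\pi s\,ds=0$ into $2/\pi$, and the filter adjusts its bias estimate toward exactly one revolution per rest.
\end{remark}

The second example has no crossings, and it needs neither fast motion nor a large bias error.

\begin{theorem}\label{th:stick}
Suppose that $Q_3$ is not a multiple of $I$, and that $\omega\ne0$ is constant. Let $W\equiv Q_3^{-1}$, and let $\sigma=\sgn\eta$ or $\sigma=1$. There is a nonempty open set of initial states in $\mathcal X$, with $|b(0)|<2|\omega|$, on which $\eta(t)>0$ for all $t$ and
\[
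\eta(t)=O(t^{-3}),\qquad\liminf_{t\to\infty}t^{-3}\|P(t)\|>0 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:stick}.
\end{proof}

\section{Conclusion}

Half-turns can trap the Generalized $SO(3)$-MEKF in two ways: through repeated crossings and, for anisotropic weights, through attraction. Carrying the cross-covariance along the quaternion lift, with a measurement weight that is isotropic at half-turns, removes both. For noise-free measurements, constant bias and bounded angular velocity, the Lyapunov identity of \cite{aslam} then leads to exponential convergence from almost every state of the filter. Convergence for every prescribed $P(0)$, and the global behavior under noise, remain open.

\appendices
\section{Supporting Results}

\subsection{Proof of Proposition~\ref{pr:id}}\label{ap:id}

\begin{proof}
Put $u=G_q\psi$. By \eqref{eq:est},
\[
2\dot q=q\circ\omega-(\omega+b+u)\circ q .
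\]
Its scalar and vector parts are $2\dot\eta=\varepsilon^\top(b+u)$ and $\dot e=e\times\omega-E^\top(b+u)$. By \eqref{eq:E} and \eqref{eq:gain},
\[
E^\top u=\eta^2P_{11}We,\qquad\varepsilon^\top u=2\eta\,\varepsilon^\top P_{11}W\varepsilon .
\]
Together with $\dot b=-G_b\psi$, this proves \eqref{eq:e}--\eqref{eq:eta}. Since $e\times\omega-E^\top b=e\times(\omega+b)-Eb$, we have $\dot z=(F-PM)z$. Differentiating $z^\top P^{-1}z$ gives \eqref{eq:V}.
\end{proof}

\subsection{Proof of Lemma~\ref{le:local}}\label{ap:local}

\begin{proof}
Here the constants may depend on $\ell$ and $B$, but not on $\mathcal K$. We first show that \eqref{eq:good} on $[t-\ell,t]$ implies $P(t)\le\bar pI$. This is the usual observability bound \cite{kalman}, proved directly.

Given $y=(y_1,y_2)\in\mathbb R^6$, solve $\dot x=Fx+v$ on this interval, with $v=NSx$ and $x(t)=y$. By \eqref{eq:S},
\[
\tfrac d{du}(x^\top Sx)=x^\top(M+SNS)x\ge c(|x_1|^2+|v|^2).
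\]
Thus $y^\top S(t)y\ge cm^2$, where $m^2=\int_{t-\ell}^t(|x_1|^2+|v|^2)\,du$. Since $\dot x_2=v_2$, we have $|x_2-y_2|\le m$. Multiply
\[
\dot x_1=-(\omega+b)^\times x_1-Ex_2+v_1
\]
by $(t-u)(u-t+\ell)y_2^\top$ and integrate by parts in $u$. By \eqref{eq:E}, and because $\eta$ has one sign, this gives $|y_2|^2\le Cm|y_2|$. So $x_1$ and $\dot x_1$ have $L^2$ norms at most $Cm$, which gives $|y_1|\le Cm$. Hence $S(t)\ge I/\bar p$ for a constant $\bar p$.

As long as \eqref{eq:good} continues to hold after time $s$, we have $|z|^2\le\bar pV\le1/4$. This implies \eqref{eq:good} with strict inequalities, so it holds for all $t\ge s$. Then $N\ge cI$, and $\dot V\le-c|\lambda|^2\le-cV/\bar p$, which proves the decay. Finally, \eqref{eq:S} gives
\[
\tr\dot S\le C(1+\tr S)-c(\tr S)^2 .
\]
This bounds $\tr S$ for $t\ge s+1$, independently of $S(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stick}}\label{ap:stick}

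\begin{proof}
\emph{Step 1: A reference point.}
For a unit vector $\varepsilon$, put $\alpha=\omega^\top\varepsilon$ and $\alpha'=\omega^\top W\varepsilon/\varepsilon^\top W\varepsilon$. Suppose that $\alpha=\alpha'$ whenever $\alpha<0$. Then
\[
(\omega^\top Wy)|y|^2=(\omega^\top y)(y^\top Wy)
\]
is a polynomial identity. The irreducible polynomial $|y|^2$ must divide $y^\top Wy$, contrary to the hypothesis on $Q_3$.

So we can choose $\varepsilon_*$ with $\alpha<0$ and $\alpha\ne\alpha'$. Choose $2h$ strictly between $\alpha$ and $\alpha'$, and so close to $\alpha$ that $\alpha<h<0$. Put
\[
q_*=(0,\varepsilon_*),\quad b_*=2(h\varepsilon_*-\omega),\quad a_*=\omega+b_* .
\]
Then $|b_*|^2=4|\omega|^2+4h(h-2\alpha)<4|\omega|^2$, and
\begin{equation}\label{eq:signs}
\begin{gathered}
\varepsilon_*^\top b_*=2(h-\alpha)>0,\\
\frac{(\varepsilon_*^\top a_*)(a_*^\top W\varepsilon_*)}{\varepsilon_*^\top W\varepsilon_*}=(2h-\alpha)(2h-\alpha')<0 .
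\end{gathered}
\end{equation}
In particular, $n=a_*/|a_*|$ is defined and is not parallel to $\varepsilon_*$. Hence $\gamma=(n\times\varepsilon_*)^\top Q_2(n\times\varepsilon_*)>0$.

\emph{Step 2: The open set.}
We choose $\rho$ small and then $t_0$ large. The constants below depend on neither. The system is autonomous, so we may start it at time $t_0$. Extend $(q,b)$ to $[0,t_0]$ by its initial value. Along this extended path, let
\[
\dot P^\circ=FP^\circ+P^\circ F^\top+N,\qquad P^\circ(0)=I .
\]
The matrix $P^\circ(t_0)$ depends continuously on the initial $(q,b)$. So the following conditions at $t_0$ define a nonempty open set:
\begin{gather*}
|q-q_*|+|b-b_*|<\rho^2,\qquad0<\eta<t_0^{-3},\\
(1-\rho)P^\circ<P<P^\circ .
\end{gather*}
We work with $\sigma=1$ and show that $\eta$ stays positive, which covers both filters. Consider the maximal interval on which
\begin{equation}\label{eq:boot}
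|q-q_*|<\rho,\quad\int_{t_0}^t|\dot b|<\rho^2,\quad\int_{t_0}^t\tr(MP)<\rho .
\end{equation}

\emph{Step 3: The Riccati matrix.}
We have $0\le PMP\le\tr(MP)P$. Comparing $P$ and $P\exp\int_{t_0}^t\tr(MP)$ with solutions of the linear equation gives
\begin{equation}\label{eq:compare}
(1-2\rho)P^\circ\le P\le P^\circ .
\end{equation}
Put $a=\omega+b$, and let $U(t,s)$ be the orthogonal transition matrix of $-a^\times$. The transition matrix of $F$ has upper right block $-K(t,s)$, where
\[
K(t,s)=\int_s^tU(t,u)E(u)\,du .
\]
Since $\partial_uU=Ua^\times$, we have $\partial_u(Ua)=U\dot b$. So \eqref{eq:boot} gives $Un=n+O(\rho)$ and $\int_s^tUa_*^\times du=O(1+\rho(t-s))$. Now $E=\varepsilon_*^\times+O(\rho)$, and $\varepsilon_*^\times=nn^\top\varepsilon_*^\times+a_*^\times K_*$ for a constant matrix $K_*$. Therefore
\[
K(t,s)=(t-s)nn^\top\varepsilon_*^\times+O(1+\rho(t-s)).
\]
Variation of constants gives $P_{22}^\circ=I+tQ_2$ and $P_{11}^\circ=\int_0^tKQ_2K^\top ds+O(t^2)$. With \eqref{eq:compare}, we obtain
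\begin{equation}\label{eq:cubic}
P_{11}=t^3\big(\tfrac\gamma3nn^\top+O(\rho+t^{-1})\big),\quad\|P_{21}\|\le Ct^2 .
\end{equation}

\emph{Step 4: Closing the estimates.}
By \eqref{eq:signs} and \eqref{eq:cubic},
\[
0<\varepsilon^\top b\le C,\qquad\varepsilon^\top P_{11}W\varepsilon\le-ct^3 .
\]
By \eqref{eq:eta}, $\dot\eta>0$ at $\eta=0$. At $\eta=C_2t^{-3}$, with $C_2\ge1$ a large constant, we have $\dot\eta\le C-cC_2<-3C_2t^{-4}$. Hence $0<\eta\le C_2t^{-3}$. It follows that $\tr(MP)=O(t^{-3})$ and $\dot b=O(t^{-4})$. For large $t_0$, the two integrals in \eqref{eq:boot} stay below half of their bounds.

Put $v=\omega+b/2$ and $y=h\varepsilon-v$. By \eqref{eq:e}, $\dot\varepsilon=\varepsilon\times v+O(t^{-3})$, and so $\dot y=y\times v+O(t^{-3})$. Since $y=h(\varepsilon-\varepsilon_*)-(b-b_*)/2$, we first get $|y|\le C(\rho^2+t_0^{-2})$, and then
\[
|q-q_*|\le C(\rho^2+t_0^{-2})<\rho/2 .
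\]
So no inequality in \eqref{eq:boot} can fail. The solution exists for all time as in Lemma~\ref{le:apriori}, and the bound on $\eta$ and \eqref{eq:cubic} hold for all $t\ge t_0$.
\end{proof}

\end{document}
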